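# Convergence of MAXQ Learning with Ties, Improper Policies, and Unbounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Dietterich's convergence theorem states that MAXQ learning finds a recursively optimal policy with probability 1. It assumes that exploration settles on an ordered greedy policy, that the learned values stay bounded, and, without discounting, that every policy terminates. This paper proves a convergence theorem without these assumptions. We first show that the exploration assumption hides a real difficulty. When two actions are tied, the greedy policy can fail to be recursively optimal on a set of episodes of upper density at least 1/2. We then present MAXQ-B, a model-free variant that learns a bound on its own error and uses the bound to recognize ties. With probability 1, its values converge and its policy becomes exactly the ordered recursively optimal policy after finitely many steps. The theorem holds at any depth, with all levels learning on one timescale, and under all five of Dietterich's state abstractions. It allows stochastic shortest path subtasks with improper policies, and rewards need only a finite moment of some order $p\in(1,2]$. An explicit schedule gives error $O(t^{-\beta})$ after $t$ episodes for any $\beta<1-1/p$, whatever the depth. No algorithm achieves an exponent above $1-1/p$, and no algorithm converges for all rewards that merely have a finite mean.

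## 1 Introduction

Hierarchical reinforcement learning divides a decision problem into subtasks that call one another as subroutines. If all subtasks learn at once, then each parent faces a problem that changes as its children change. The basic guarantee for this situation is the MAXQ convergence theorem of Dietterich (1999, Theorems 3 and 4). Its conclusion is convergence to a *recursively optimal* policy, in which each subtask is optimal given the policies of its descendants. This paper addresses four issues that the theorem leaves open.

The first issue is ties. Two policies that are equally good for a child may leave its parent in different states. Dietterich therefore fixes an order on the actions. He requires an *ordered GLIE* exploration policy, which explores forever and converges to a greedy policy that breaks ties by this order. The requirement has two readings.

- If "greedy" refers to the current estimates, then ordinary $\epsilon$-greedy exploration qualifies. But true ties do not appear as ties in noisy estimates, and we show that the theorem then fails.
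- If "greedy" refers to the limiting values, then the theorem assumes an exploration policy that recognizes true ties, and no such policy is constructed.

We construct such a policy.

The second issue is termination. Without discounting, the theorem requires every deterministic policy to reach a terminal state, as does its journal version (Dietterich, 2000). This excludes the Taxi domain, where the taxi can drive into a wall forever. We require only the usual stochastic shortest path conditions.

The third issue is stability. We prove that the learned values stay bounded, and we allow rewards with infinite variance.

The fourth issue is speed. The original theorem gives no rate. We obtain an almost sure rate whose exponent is independent of the depth and arbitrarily close to the best possible.

The closest later result that we know is that of Manenti and Iannelli (2025), who prove stability and convergence of Feudal Q learning. They assume two levels, discounting, bounded rewards, separated timescales, and unique maximizing actions. (Their lower level also depends on the upper one, so their model is not a special case of ours.) Saha, Deb, Jonsson, and Basu (2026) give rates when the subtask policies are fixed in advance. Jong and Stone (2008) and Jonsson, Kaufmann, Tedeschi, and Steccanella (2026) give sample bounds for model-based methods that reach a prescribed accuracy. None of these results gives convergence to an exact recursively optimal policy in the presence of ties.

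Section 2 fixes notation, and Section 3 gives the counterexample. Section 4 presents MAXQ-B and proves the main theorem. Section 5 treats state abstraction. Section 6 proves the rate and the lower bounds. Section 7 discusses the origins of the techniques and their costs.

## 2 Formal Definitions

### 2.1 Task Graphs

We consider a Markov decision problem with finitely many states and actions and with discount factor $\gamma\in(0,1]$. A primitive action $a$ in state $s$ produces a next state and a reward $r$ according to a fixed joint distribution. We assume that $E|r|^p<\infty$ for some $p\in(1,2]$.

A *task graph* is a finite directed acyclic graph with a root, whose leaves are primitive actions. Each composite node $i$ divides the states into an active set $S_i$ and a terminal set $T_i$. It has a pseudo-reward $\tilde R_i$ on $T_i$ and a nonempty ordered set $A_i(s)$ of children for each $s\in S_i$. A composite child is available only where it is active.

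Once called, node $i$ repeatedly calls a child and waits for it to return, until it finds the state in $T_i$. Each choice of a child is a *decision* at the pair $(i,s)$. When the root returns, an episode ends, and the root is called again in one of its active states. For a call that lasts $N$ primitive steps and returns in $s'$, we will consider quantities $\gamma^N\varphi(s')$. These are defined to be zero if the call never returns.

### 2.2 Recursive Optimality

The target policy $\pi^*$ is defined from the leaves upward. Suppose it is defined below node $i$. For a call of the child $a$ from $s$ under $\pi^*$, let $V^*(a,s)$ be the expected discounted reward, excluding pseudo-rewards. Let
$$m(s'|s,a)=E\big[\gamma^N\,1\{\text{the call returns in }s'\}\big].$$
These quantities define a semi-Markov decision problem at node $i$, with Bellman equations
$$\tilde C^*(i,s,a)=\sum_{s'}m(s'|s,a)J(s'),\qquad \tilde Q^*(i,s,a)=V^*(a,s)+\tilde C^*(i,s,a).\tag{1}$$
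Here $J=\tilde R_i$ on $T_i$, and $J(s)=\max_a\tilde Q^*(i,s,a)$ on $S_i$.

A stationary policy for this problem is *proper* if it reaches $T_i$ with probability 1 from every active state. We assume the following throughout.

**Standing assumption.** Either $\gamma<1$, or the problem at each composite node has a proper policy and each of its improper deterministic stationary policies has value $-\infty$ from some state.

The equations (1) then have a unique solution. When $\gamma=1$, every stationary policy that attains the maxima is proper (Bertsekas and Tsitsiklis, 1991). The assumption holds if all policies terminate. It also holds in the Taxi domain, where every subtask can be completed and every step before delivery has a negative reward.

**Definition 1.** Let $A_i^*(s)$ be the set of maximizers of $\tilde Q^*(i,s,\cdot)$. The *ordered recursively optimal policy* chooses the first element $\pi^*(i,s)$ of $A_i^*(s)$.

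The values that node $i$ passes to its parents satisfy
$$C^*(i,s,a)=\sum_{s'\in S_i}m(s'|s,a)V^*(i,s'),\qquad V^*(i,s)=V^*(\pi^*(i,s),s)+C^*(i,s,\pi^*(i,s)).$$
When $\gamma=1$, execution of $\pi^*$ is an absorbing Markov chain on finitely many combinations of state and call stack. Hence the number of decisions in a call has a geometric tail.

### 2.3 Tables and Cells

To allow state abstraction, we store each table with one entry per *cell*. At a leaf, the cells partition the states. At a composite node, they partition the pairs $(s,a)$, and $[s,a]$ denotes the cell containing $(s,a)$.

**Definition 2.** A system of cells is *safe* if the following hold.

1. The leaf values $V^*$ and the completion functions $\tilde C^*$ and $C^*$ are constant on cells.
2. Each composite node $i$ has weights $\xi(c)\ge1$ on its cells such that
$$\sum_{s'}m(s'|s,a)\,\bar\xi(s')\le\xi([s,a])-1\tag{2}$$
for all $(s,a)$, where $\bar\xi(s')=\max_{a'\in A_i^*(s')}\xi([s',a'])$ on $S_i$ and $\bar\xi=0$ on $T_i$.

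Tables without abstraction are safe. Indeed, equality in (2) is the Bellman equation of a problem with unit rewards and action sets $A_i^*(s)$. That problem is discounted or has only proper policies, so the equation has a unique solution.

We write $x\leftarrow y$ for the update $x:=(1-\alpha)x+\alpha y$ with learning rate $\alpha$. Dietterich's MAXQ-0 algorithm applies when all pseudo-rewards are zero. It performs $V(a,s)\leftarrow r$ at leaves and $C(i,s,a)\leftarrow\gamma^NV(i,s')$ at composite nodes, where $V(i,s)=\max_a[V(a,s)+C(i,s,a)]$ on $S_i$ and $V(i,s)=0$ on $T_i$. His MAXQ-Q algorithm adds a second table $\tilde C$ to handle pseudo-rewards.

## 3 A Motivating Example

Consider a problem with states $u,x,y$ and a terminal state $\bot$. Every episode starts in $u$, and all transitions are deterministic.

| Action | Transition | Reward |
|---|---|---|
| Left | $u\to x$ | $0$ |
| Right | $u\to y$ | a fresh draw of $Z$ |
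| Quit | $u\to x$ | $\gamma/2$ |
| Back | $x\to u$ | $0$ |
| Win | $y\to\bot$ | $1$ |
| Stop | $y\to\bot$ | $0$ |

There are three composite nodes, all with zero pseudo-reward.

- **Choose** is active only in $u$, where it selects Left or Right.
- **Tour** has no choices. It performs Back in $x$, Right in $u$, and Stop in $y$.
- **Root** selects Choose or Quit in $u$. It calls Tour in $x$ and Win in $y$.

Thus Right is executed exactly once per episode.

Let $Z=\pm1$ with equal probability, so that Left and Right are tied. There are two deterministic recursively optimal policies: Choose selects Left and Root selects Quit, or Choose selects Right and Root selects Choose. In the other two combinations, Root loses $\gamma/2$ relative to its best action.

**Theorem 1.** *Run MAXQ-0 on this problem with zero initial tables and rate $1/n$ at the $n$th update of each entry. Suppose every action is tried infinitely often, and the conditional probability of departing from the ordered greedy action tends to zero. Call $n$ bad if the greedy policy after $n$ episodes is not recursively optimal. Then, with probability 1, the greedy policy does not converge, and the bad $n$ have upper density at least $1/2$.*

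**Proof:** Let $\Sigma_n$ be the sum of the first $n$ draws of $Z$. After $n$ episodes, Choose values Left at $0$ and Right at $\Sigma_n/n$. Let $f_n$ be the fraction of its calls so far that selected Right. Since $\Sigma_n/n\to0$, Root's values of $x$ and $y$ tend to $0$ and $1$. Root therefore values Quit at $\gamma/2+o(1)$ and Choose at $\gamma f_n+o(1)$. By the strong law for martingales, episodes containing a nongreedy choice have density zero.

Strassen's (1964) theorem states that, almost surely, the uniform limit points of $t\mapsto\Sigma_{\lfloor nt\rfloor}/\sqrt{2n\log\log n}$ on $[0,1]$ are the absolutely continuous $\psi$ with $\psi(0)=0$ and $\int(\psi')^2\le1$. Take $\psi$ to be a small positive multiple of $\sin2\pi t$. We obtain a sequence $k\to\infty$ such that $\Sigma_n>0$ for $n\le k$ and $\Sigma_n<0$ for $k<n\le2k$, with $o(k)$ exceptions. In particular, the greedy action of Choose changes infinitely often.

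Pass to a subsequence along which the fraction of bad $n\le k$ tends to some $z$. If $z\ge1/2$, we are done. Otherwise, all but $o(k)$ of the good $n\le k$ are followed by a call of Choose that selects Right. Hence
$$f_n\ge\frac{(1-z)k-o(k)}{n}\qquad\text{for }n\ge k.$$
Fix $t$ with $1<t<2(1-z)$. For large $k$, Root prefers Choose throughout $k<n\le tk$, while Choose prefers Left for all but $o(k)$ of these $n$. The upper density is therefore at least $(z+t-1)/t$, which tends to $1/2$ as $t\uparrow2(1-z)$. **Q.E.D.**

For $\gamma<1$, this is a discounted problem with bounded rewards, bounded tables, and no abstraction. The failure to converge also occurs with rates $1/n$ counted per node, as in Dietterich's statement, because the leaf Right has only one entry.

## 4 A Learning Algorithm that Recognizes Ties

### 4.1 The MAXQ-B Algorithm

The example suggests treating two actions as tied when their estimates differ by less than a tolerance. The tolerance must tend to zero, but more slowly than the error. In a hierarchy, the error of an entry depends on more than its own visit count. It also comes from rarely updated successor states, from the estimates of descendants, and from exploration within descendants. MAXQ-B tracks these sources by giving each value table a companion *bound table*.

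A leaf stores $V$ and a bound $U$. A composite node stores $\tilde C$ and $C$, with bounds $\tilde B$ and $B$. Initial values are arbitrary, and initial bounds are positive. At a composite node, we compute recursively
$$\tilde Q(i,s,a)=V(a,s)+\tilde C(i,s,a),\qquad \tau(i,s)=\Big(\max_a\,[U(a,s)+\tilde B(i,s,a)]\Big)^{1/2}.$$
The *greedy action* $g(i,s)$ is the first maximizer of $\tilde Q(i,s,\cdot)$. The *learned action* $\hat\pi(i,s)$ is the first $a$ satisfying
$$\tilde Q(i,s,a)\ge\max_{a'}\tilde Q(i,s,a')-\tau(i,s).\tag{3}$$
With $\hat a=\hat\pi(i,s)$, the node reports to its parents
$$V(i,s)=V(\hat a,s)+C(i,s,\hat a),\qquad U(i,s)=U(\hat a,s)+B(i,s,\hat a).\tag{4}$$

**Table 1: The MAXQ-B algorithm.**

```
1   function MAXQ-B(node i, state s)
2     if i is primitive
3        fix α and b; execute i; observe r and s′
4        V(i,s) ← r;  U(i,s) ← b;  return s′
5     while s is active for i
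6        choose a child a by the exploration policy
7        book an update of the cell c = [s,a], fixing α and b
8        s′ := MAXQ-B(a, s); record N and D
9        perform the updates (5)
10       s := s′
11    return s
```

Table 1 gives the algorithm. Each update has a rate $\alpha\in[0,1]$ and a noise allowance $b>0$. These are fixed when the update is *booked*, before its outcome is seen.

Let $N$ be the number of primitive steps from the booking to the return. Put $D=\gamma^\ell$ if the first decision within the call that differs from the current $\hat\pi$ comes $\ell$ primitive steps after the booking. Put $D=0$ if there is no such decision. (The choice in line 6 precedes the booking and is not counted.) With $g=g(i,s')$ and $\hat a=\hat\pi(i,s')$, the updates are
$$\begin{aligned}
\tilde C(c)&\leftarrow\gamma^N[V(g,s')+\tilde C(i,s',g)],&
\tilde B(c)&\leftarrow b+D+\gamma^N[U(g,s')+\tilde B(i,s',g)],\\
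C(c)&\leftarrow\gamma^N[V(\hat a,s')+C(i,s',\hat a)],&
B(c)&\leftarrow b+D+\gamma^N[U(\hat a,s')+B(i,s',\hat a)].
\end{aligned}\tag{5}$$
If $s'\in T_i$, the bracket for $\tilde C$ is replaced by $\tilde R_i(s')$ and the other three brackets by zero.

We also permit a form of all-states updating. Whenever the child $a$ is about to make one of its own decisions, in a state $s''$ where $i$ could have called it, node $i$ may book an update of $[s'',a]$. Each cell is booked at most once per call, and each booking has its own $N$ and $D$. All updates are made simultaneously at the return.

### 4.2 Convergence of MAXQ-B

A pair $(i,s)$ is *recurrent* in a run if infinitely many decisions are made there. A cell is *recurrent* if it is updated infinitely often.

**Definition 3.** A schedule of exploration and learning rates is *admissible* if the following hold with probability 1.

1. At every recurrent pair, every action is chosen infinitely often.
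2. The conditional probability that the $n$th decision differs from $\hat\pi$, given the preceding history, tends to zero.
3. The successive updates of each recurrent cell have $b_n$ nonincreasing, and
$$b_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\sum_n(\alpha_n/b_n)^p<\infty.$$

The learner can enforce these conditions without knowing the problem. It can choose a uniformly random action with probability $1/n$ at the $n$th decision at a pair, and follow $\hat\pi$ otherwise (compare Singh et al., 2000). The choice $\alpha_n=1/n$, $b_n=1/\log(n+1)$ works for every $p>1$. For rewards of finite variance, any fixed sequence with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$ can be used, with $b_n=(\sum_{j\ge n}\alpha_j^2)^{1/4}$. No relation is required between the rates at different nodes.

**Theorem 2.** *Run MAXQ-B on any task graph with safe cells and an admissible schedule. With probability 1, the following hold.*

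*(a) On every recurrent cell, the bounds tend to zero, and*
$$|V-V^*|=O(U),\qquad|\tilde C-\tilde C^*|=O(\tilde B),\qquad|C-C^*|=O(B).$$
*In particular, these values converge, and all tables stay bounded.*

*(b) After a finite time, $\hat\pi(i,s)=\pi^*(i,s)$ at every recurrent pair.*

*(c) If $\gamma=1$, every episode ends.*

The implied constants may depend on the run. If every pair is recurrent, as Dietterich's proof implicitly requires, then (b) says that the whole learned policy eventually equals $\pi^*$.

We will use three standard facts.

- **(F1)** For $1\le q\le2$, a series of martingale differences $w_k$ converges almost surely on the event $\sum_k E[|w_k|^q\mid\text{past}]<\infty$ (Hall and Heyde, 1980, Theorem 2.17).
- **(F2)** If uniformly bounded $Y_k$ tend to zero almost surely and the $\sigma$-fields $\mathcal G_k$ increase, then $E[Y_k|\mathcal G_k]\to0$ almost surely (Blackwell and Dubins, 1962).
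- **(F3)** Adapted events whose conditional probabilities have an infinite sum occur infinitely often, almost surely (Lévy's Borel–Cantelli lemma).

We will also use an identity that removes convergent noise. Suppose $z_{k+1}=(1-\alpha_k)z_k+\alpha_k(y_k+w_k)$, and the tails $W_k=\sum_{j\ge k}\alpha_jw_j$ exist. Then
$$z_{k+1}+W_{k+1}=(1-\alpha_k)(z_k+W_k)+\alpha_k(y_k+W_k).\tag{6}$$
If $\sum\alpha_k=\infty$, this gives $\limsup|z_k|\le\limsup|y_k|$.

The proof rests on three lemmas. The first shows that a nonexpansive iteration converges globally if it contracts near its target. Write $\|x\|_\xi=\max_c|x(c)|/\xi(c)$.

**Lemma 1.** *Let $c$ range over a finite set, and let $\mathcal G_k\subseteq\mathcal G_k^c\subseteq\mathcal G_{k+1}$ be $\sigma$-fields. Starting from a fixed $x_0$, let*
$$x_{k+1}(c)=(1-\alpha_k(c))\,x_k(c)+\alpha_k(c)\,[f_k^c(x_k)+u_k(c)].$$
*Assume the following.*

*(i) The rate $\alpha_k(c)\in[0,1]$ is $\mathcal G_k^c$-measurable, and $f_k^c$ and $u_k(c)$ are $\mathcal G_{k+1}$-measurable.*

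*(ii) Each $f_k^c$ is 1-Lipschitz in the maximum norm, and $|f_k^c(0)|\le K$ for a constant $K$.*

*(iii) There are constants $\delta>0$ and $\xi(c)\ge1$, and random variables $\theta_k(c)$, such that every $\mathcal G_k$-measurable $x$ with $\|x\|_\xi\le\delta$ satisfies*
$$\big|E[f_k^c(x)\mid\mathcal G_k^c]\big|\le\|x\|_\xi\,(\xi(c)-1)+\theta_k(c).$$

*(iv) There is a random set $\mathcal R$ such that, almost surely, each $c\in\mathcal R$ has $\sum_k\alpha_k(c)=\infty$, $\sum_k\alpha_k(c)^2<\infty$, $\theta_k(c)\to0$ and $u_k(c)\to0$, and $f_k^c$ depends only on coordinates in $\mathcal R$ for all large $k$.*

*Then, almost surely, $x_k(c)\to0$ for all $c\in\mathcal R$.*

**Proof:** Fix a set $R$ of coordinates. On the whole probability space, set the arguments of $f_k^c$ outside $R$ to zero, and move the difference into $u_k(c)$. This preserves (i)–(iii). On the event $\mathcal R=R$, it changes only finitely many $u_k(c)$ with $c\in R$. We may therefore argue on this event and ignore the other coordinates.

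*Bounded paths converge.* Put $h_\lambda(c)=\min(\lambda,\delta)\,\xi(c)+(\lambda-\delta)^+$. Let $\lambda_k$ be the least $\lambda\ge0$ such that $|x_k|\le h_\lambda$ in every coordinate. Let $\Pi$ clip coordinate $c$ to $[-\delta\xi(c),\delta\xi(c)]$. Then $\|\Pi x_k\|_\xi\le\min(\lambda_k,\delta)$ and $\|x_k-\Pi x_k\|_\infty\le(\lambda_k-\delta)^+$. By (ii) and (iii),
$$\big|E[f_k^c(x_k)\mid\mathcal G_k^c]\big|\le h_{\lambda_k}(c)-\min(\lambda_k,\delta)+\theta_k(c).$$
The noise $w_k=f_k^c(x_k)-E[f_k^c(x_k)|\mathcal G_k^c]$ satisfies $|w_k|\le2(K+\|x_k\|_\infty)$. By (F1), $\sum\alpha_k(c)w_k$ converges almost surely on the event that $x_k$ is bounded. With $\lambda=\limsup\lambda_k$, identity (6) gives
$$\limsup_k|x_k(c)|\le h_\lambda(c)-\min(\lambda,\delta)\quad\text{for every }c.$$
If $\lambda>0$, then $|x_k|\le h_{\lambda'}$ eventually for some $\lambda'<\lambda$, which is a contradiction. Hence $x_k\to0$ on this event.

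*Almost all paths are bounded.* Define $y_k$ by the same iteration, with the same rates and the same $u_k$, but with $f_k^c\circ\Pi$ in place of $f_k^c$. The hypotheses still hold. The targets are now bounded, so $y_k$ is bounded, and the first part gives $y_k\to0$. Thus $\Pi y_k=y_k$ eventually. From then on, $x_k$ and $y_k$ are moved by the same nonexpansive maps, so $\|x_k-y_k\|_\infty$ does not increase. Hence $x_k$ is bounded. **Q.E.D.**

The second lemma is deterministic. It shows that a bound table dominates the corresponding error.

**Lemma 2.** *Let $e$ and $B$ be tables on a finite set, with $B>0$ initially. In each round, some entries are updated simultaneously by*
$$e(c)\leftarrow\rho\,e(c')+v+w,\qquad B(c)\leftarrow\rho\,B(c')+y+b,$$
*with a common rate $\alpha$. The quantities $\alpha,\rho,c',v,w,y,b$ may depend on the round and on $c$. Suppose that $\rho\ge0$ and $|v|\le K_0y$ for a constant $K_0>0$. Suppose each entry is updated infinitely often, and along its updates $b$ is positive and nonincreasing and $\sum\alpha w/b$ converges. Then $|e|\le KB$ in all rounds, for some constant $K$.*

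**Proof:** At any round, let $b(c)$ be the allowance of the next update of $c$. Let $W(c)$ be the sum of $\alpha w$ over the remaining updates of $c$. Summation by parts shows that $W(c)$ exists and that $|W(c)|\le K_1b(c)$ for a constant $K_1$. Choose $K\ge\max(K_0,2K_1)$ so large that initially
$$|e(c)+W(c)|\le KB(c)-K_1b(c)\quad\text{for all }c.\tag{7}$$
This inequality implies $|e|\le KB$, so it suffices to show that it persists. If $c$ is updated, then by (6) the new left side is at most
$$(1-\alpha)\big(KB(c)-K_1b\big)+\alpha\big(K\rho B(c')+Ky+K_1b\big)=KB_{\rm new}(c)-K_1b-\alpha(K-2K_1)b.$$
The next allowance is at most $b$, so (7) holds again. **Q.E.D.**

The third lemma measures the bias caused by descendants. Fix a composite node $i$. Let $\mathcal G_k$ be the history at its $k$th call of a child, including the choice of that child. Let $\mathcal G_k^c$ be the history when $c$ is booked during that call, or at the next call if $c$ is not booked. Define $D^*$ like $D$, but with $\pi^*$ in place of $\hat\pi$, and put $d=E[D^*|\mathcal G_k^c]$.

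**Lemma 3.** *For an update booked at $(s,a)$ and any function $\varphi$ on the states,*
$$\Big|E[\gamma^N\varphi(s')\mid\mathcal G_k^c]-\sum_{s'}m(s'|s,a)\varphi(s')\Big|\le2\|\varphi\|_\infty\,d.\tag{8}$$
*If the schedule is admissible and Theorem 2(b) holds for the descendants of $i$, then almost surely $D^*=D$ eventually and $d\to0$ along the updates of each recurrent cell.*

**Proof:** Couple the rest of the call with an *ideal call*. The ideal call copies the real one up to the first decision that differs from $\pi^*$, and then follows $\pi^*$ with fresh randomness. Given $\mathcal G_k^c$, it has the law of a call of $a$ from $s$ under $\pi^*$. If there is no deviation, the two outcomes agree. If the first deviation comes after $\ell$ steps, then both values of $\gamma^N\varphi(s')$ have magnitude at most $\gamma^\ell\|\varphi\|_\infty$. This proves (8).

Only finitely many decisions occur at nonrecurrent pairs. Thus $\hat\pi=\pi^*$ at all but finitely many decisions of descendants, and $D^*=D$ eventually. It also follows that the conditional probabilities of deviating from $\pi^*$ at these decisions tend to zero.

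Fix $L$. Let $Y_k$ be the sum of these probabilities over the first $L$ decisions after the booking within the call, or zero if there is no booking. Then $0\le Y_k\le L$ and $Y_k\to0$. The conditional probability of a deviation among these decisions is at most $E[Y_k|\mathcal G_k^c]$, which tends to zero by (F2).

A later first deviation requires the ideal call to have more than $L$ decisions. It also comes after at least $L/M-1$ primitive steps, where $M$ is the number of composite nodes. Therefore
$$\limsup d\le\gamma^{L/M-1}\max_{s,a}\Pr(\text{a call of $a$ from $s$ under $\pi^*$ has more than $L$ decisions}).$$
The right side tends to zero as $L\to\infty$, whether $\gamma<1$ or $\gamma=1$. **Q.E.D.**

**Proof of Theorem 2:** We prove (a) and (b) by induction from the leaves, together with the following statement for each node $j$:
$$U(j,s)\to0\quad\text{and}\quad|V(j,s)-V^*(j,s)|=O(U(j,s))\tag{9}$$
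at every state $s$ where $j$ is called infinitely often. Note that admissibility implies $\sum(\alpha/b)^2<\infty$ and $\sum\alpha^2<\infty$ on each cell.

At a leaf $j$, put $w=r-V^*(j,s)$. These are martingale differences with bounded conditional $p$th moments. By (F1), $\sum\alpha w/b$ converges on each recurrent cell. Lemma 2, with $\rho=v=y=0$, gives $|V-V^*|=O(U)$. Also $U\to0$, because $b\to0$ and $\sum\alpha=\infty$.

Now let $i$ be a composite node whose descendants satisfy the claims. Its calls are the rounds, and $\mathcal R$ is its set of recurrent cells. For a cell that is not booked in a round, we take $\alpha,f,u,\theta$ to be zero. There is nothing to prove on the event that $i$ makes finitely many calls, and on that event we add empty rounds.

A return into $s'\in S_i$ is followed by a decision at $(i,s')$. Hence, in all late rounds, either $s'\in T_i$ or $(i,s')$ is recurrent. In the latter case, every cell $[s',a]$ is recurrent, and (9) holds at $s'$ for every available child. Below, terms involving an action at $s'$ are omitted when $s'\in T_i$. By (2) and (8),
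$$E[\gamma^N\bar\xi(s')\mid\mathcal G_k^c]\le\xi(c)-1+2\|\xi\|_\infty d.\tag{10}$$
Let $\Delta$ be the smallest positive value of $J(s)-\tilde Q^*(i,s,a)$, or $1$ if there is none.

*Step 1: $\tilde C$ converges.* For a table $x$, let $J_x(s')=\max_a[\tilde Q^*(i,s',a)+x([s',a])]$ on $S_i$, and let $J_x=\tilde R_i$ on $T_i$. The error $\tilde C-\tilde C^*$ follows the iteration of Lemma 1 with
$$f(x)=\gamma^NJ_x(s')-\tilde C^*(c),\qquad|u|\le\max_a|V(a,s')-V^*(a,s')|\to0.$$
Choose $\delta$ with $2\delta\|\xi\|_\infty<\Delta$. If $\|x\|_\xi\le\delta$, then the maximum defining $J_x(s')$ is attained in $A_i^*(s')$. Hence $|J_x-J|\le\|x\|_\xi\,\bar\xi$. By (1), (8), and (10), hypothesis (iii) holds with $\theta$ a constant multiple of $d$, and $d\to0$ by Lemma 3.

Lemma 1 gives $\tilde C\to\tilde C^*$ on $\mathcal R$. Thus $\tilde Q\to\tilde Q^*$ at recurrent pairs, and eventually $g(i,s)\in A_i^*(s)$ at each of them.

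*Step 2: $\tilde B$ tends to zero.* Let $a'=g$ if $g\in A_i^*(s')$, and let $a'=\pi^*(i,s')$ otherwise. Apply Lemma 1 to $\tilde B$ with
$$f(x)=D^*+\gamma^Nx([s',a']).$$
Hypothesis (iii) follows from (10). In late rounds, $a'=g$ and $D^*=D$, so $u=b+\gamma^NU(g,s')\to0$. Hence $\tilde B\to0$ on $\mathcal R$.

*Step 3: $\tilde B$ dominates the error.* Put $\zeta=\gamma^NJ(s')-\tilde C^*(c)$. By (8), we can write $E[\zeta|\mathcal G_k^c]=\kappa d$, where $\kappa$ is $\mathcal G_k^c$-measurable and $|\kappa|\le2\|J\|_\infty$. Then $w=\zeta-\kappa D^*$ is a bounded martingale difference. By (F1), $\sum\alpha w/b$ converges on each recurrent cell.

In late rounds $g$ is optimal, so $J(s')=V^*(g,s')+\tilde C^*(i,s',g)$. The error $e=\tilde C-\tilde C^*$ is therefore updated by
$$e(c)\leftarrow\gamma^Ne([s',g])+v+w,\qquad v=\gamma^N[V(g,s')-V^*(g,s')]+\kappa D.$$
By (9), $|v|\le K_0y$ in late rounds, where $y=\gamma^NU(g,s')+D$. This $y$ is exactly the term that appears in the update of $\tilde B$. We apply Lemma 2 to each sample path, starting from a late round, and obtain $|\tilde C-\tilde C^*|=O(\tilde B)$ on $\mathcal R$.

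*Step 4: ties are recognized.* At a recurrent pair, we now have $\tau\to0$ and $|\tilde Q-\tilde Q^*|\le K\tau^2$ for all actions at late times. Eventually
$$2K\tau^2\le\tau<\Delta-2K\tau^2.$$
The first inequality shows that every action in $A_i^*(s)$ passes the test (3). The second shows that every other action fails it. Hence $\hat\pi(i,s)=\pi^*(i,s)$, which is (b).

*Step 5: the values passed upward converge.* In late rounds, $\hat a=\pi^*(i,s')$. Step 2, with $a'=\pi^*(i,s')$, shows that $B\to0$. Step 3 applies to $C$ and $B$ with $\hat a$ in place of $g$, and with $J$ replaced by the function equal to $V^*(i,\cdot)$ on $S_i$ and zero on $T_i$. It gives $|C-C^*|=O(B)$. Equation (4) now yields (9) for node $i$, which completes the induction.

It remains to prove (c). Choose $L$ such that, from every state and call stack, $\pi^*$ ends the episode within $L$ decisions with probability at least $1/2$. Divide all decisions into consecutive blocks of length $L$. By (b) and admissibility, the conditional probability of deviating from $\pi^*$ tends to zero. By (F2), so does the conditional probability of any deviation in the next block. The coupling of Lemma 3 then shows that each late block ends an episode with conditional probability at least $1/3$. By (F3), infinitely many episodes end. **Q.E.D.**

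### 4.3 Consequences for MAXQ-0 and MAXQ-Q

When pseudo-rewards are zero, the original value updates can be kept, and only the choice of actions changes.

**Corollary 1.** *Suppose all pseudo-rewards are zero. Omit $C$ and $B$, and replace (4) by $V(i,s)=\tilde Q(i,s,g)$ and $U(i,s)=U(g,s)+\tilde B(i,s,g)$, where $g=g(i,s)$. The value updates are then those of MAXQ-0, and Theorem 2 still holds.*

**Proof:** Steps 1–4 are unchanged. Since $g$ is eventually optimal and $V^*(i,s)=J(s)$, Steps 2 and 3 give (9) directly. **Q.E.D.**

Thus $\epsilon$-greedy exploration around $\hat\pi$ is an ordered GLIE policy under the stronger of the two readings in Section 1.

Setting $\tau=0$ gives MAXQ-Q, with all-states updating restricted as in Section 4.1. Call the ties *harmless* if every call whose decisions all lie in the sets $A_j^*(s)$ has kernel $m$ and expected reward $V^*$, however those decisions depend on the history. This holds when there are no ties. It also holds in the deterministic Taxi domain, where tied routes have the same length and endpoint.

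**Corollary 2.** *Assume the hypotheses of Theorem 2, but set $\tau=0$. If the ties are harmless, then with probability 1 the values converge to $V^*,\tilde C^*,C^*$ on recurrent cells, and eventually $g(i,s)\in A_i^*(s)$ at all recurrent pairs.*

**Proof:** Repeat the induction with (9) weakened to $V\to V^*$, and with (b) weakened to $g\in A^*$ eventually. In Lemma 3, count only choices outside $A_j^*(s)$ as deviations. The ideal call still has kernel $m$. If $\gamma=1$, every way of making optimal choices terminates in a finite system, so the lengths of ideal calls have uniformly geometric tails. Thus (8) holds with $d\to0$, and Step 1 applies.

For optimal $a'$, harmlessness gives $V^*(a',s')+C^*(i,s',a')=V^*(i,s')$. Take $a'$ as in Step 2. Lemma 1 then applies to $C-C^*$ with $f(x)=\gamma^N[V^*(i,s')+x([s',a'])]-C^*(c)$, where the bracket is zero on $T_i$. Hence $C$ and $V(i,\cdot)$ converge. **Q.E.D.**

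## 5 State Abstraction

Theorem 2 is stated for safe cells. We now check that these include the abstractions of Dietterich (1999, Section 5.1). His five conditions supply the following properties.

1. *Max Node Irrelevance.* The state is $s=(x,y)$, and $T_i$, $A_i$, and $\tilde R_i$ are specified in terms of $x$. When the descendants follow abstract policies, a child's value and the distribution of its outcome $(x',N)$ depend on $s$ only through $x$. Pairs with the same $(x,a)$ are merged. A policy is *abstract* if each node ignores its irrelevant variables.
2. *Leaf Irrelevance.* Merged states at a leaf have the same expected reward.
3. *Result Distribution Irrelevance.* Merged pairs $(s_1,a)$ and $(s_2,a)$ have the same outcome distribution under abstract policies.
4. *Termination.* No value is stored for pairs whose calls always end in a terminal state of $i$ with zero pseudo-reward.
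5. *Shielding.* No value is stored for states in which the subtask is never executed.

**Lemma 4.** *Cells obtained from these five conditions are safe. If $\gamma<1$, then every system of cells on which $V^*$, $\tilde C^*$, and $C^*$ are constant is safe.*

**Proof:** For the second statement, every call takes at least one step, so $\sum_{s'}m(s'|s,a)\le\gamma$. The constant weight $\xi=1/(1-\gamma)$ therefore satisfies (2).

For the first statement, the leaves are immediate. Suppose inductively that $\pi^*$ is abstract below node $i$. Let $\xi$ be the unabstracted weights from Section 2.3. Under condition 1, the equations for $J$ can be solved on the variables $x$, and this solution also solves the full equations. By uniqueness, $J$ depends only on $x$. Hence so do $\tilde Q^*$, $A_i^*$, and $\pi^*(i,\cdot)$. The same argument then applies to $V^*(i,\cdot)$ and $\bar\xi$.

Each of $\tilde C^*$, $C^*$, and $\xi-1$ now has the form $\sum_{s'}m(s'|s,a)\varphi(x')$. Such a function agrees on pairs merged by conditions 1 and 3.

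Place the pairs of condition 4 in one cell. There $\tilde C^*=C^*=0$ and $\xi=1$, and value entries initialized to zero remain zero. The entries removed by condition 5 are never read, so they may be treated as singleton cells. **Q.E.D.**

Hence Theorem 2 holds under all five abstractions. In contrast to Dietterich's Theorem 4, the exploration policy need not be abstract.

## 6 The Rate of Convergence

### 6.1 A Rate Independent of Depth

By Theorem 2(a), a rate for the bound tables is also a rate for the values. The term $D$ can decay slowly, so we use a schedule in which descendants eventually do not explore during the calls from which their parents learn.

Fix $0<\beta<\beta_1<1-1/p$, and do not use all-states updating. In episode $t$, put
$$\alpha_t=\frac{\log(t+1)}{t+1},\qquad b_t=t^{-\beta_1},\qquad\epsilon_t=\frac1{\log\log(t+16)}.$$
Draw an integer $\Gamma\ge1$ with $\Pr(\Gamma=j)=2^{-j}$. Number the decisions of the episode consecutively across all nodes.

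- Decisions $\Gamma+1,\dots,\Gamma+t$ follow $\hat\pi$. Every other decision is uniformly random with probability $\epsilon_t$ and follows $\hat\pi$ otherwise.
- The first update of each cell booked after the choice at decision $\Gamma$ has rate $\alpha_t$. All other updates have rate zero. Every update has allowance $b_t$.

**Theorem 3.** *Suppose the cells are safe, episodes start independently from a fixed distribution, and every call under $\pi^*$ returns with probability 1 (which is automatic if $\gamma=1$). Then this schedule is admissible. With probability 1, the values of all recurrent cells have error $O(t^{-\beta})$ in episode $t$.*

**Proof:** After decision $\Gamma+t$, every action has probability bounded below within the episode. Since $\pi^*$ terminates, every episode ends.

Call a pair *reachable* if some sequence of choices and positive-probability transitions from a starting state makes it the $L$th decision, for some $L$. Fix such a pair and an action there. In episode $t$, with conditional probability at least a constant times $\epsilon_t^L$, we have $\Gamma=L$, the sequence is followed, and that action is chosen. Its cell then receives rate $\alpha_t$, and so does the leaf cell if the action is primitive.

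By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the recurrent pairs are exactly the reachable ones. Moreover, for every fixed $\eta>0$, each recurrent cell satisfies
$$\text{total rate received in episodes }[t,(1+\eta)t]\ \longrightarrow\ \infty,\tag{11}$$
since this total is eventually at least a constant times $\epsilon_t^L\log t$. Also $\sum_t(\alpha_t/b_t)^p<\infty$, because $(1-\beta_1)p>1$. The schedule is therefore admissible, and Theorem 2 applies.

The probability that decisions $\Gamma+1,\dots,\Gamma+t$ all occur in episode $t$ and agree with $\pi^*$ is exponentially small in $t$. By Borel–Cantelli and Theorem 2(b), all late episodes end before decision $\Gamma+t$. Hence $D=0$ in all late updates with positive rate.

We prove by induction from the leaves that the bounds are $O(t^{-\beta'})$ for every $\beta'\in(0,\beta_1)$. Let $X$ be one bound table, restricted to its recurrent cells. Its late updates with positive rate have the form
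$$X(c)\leftarrow\gamma^NX([s',a'])+y,\qquad0\le y=O(t^{-\beta'}),$$
where $a'\in A_i^*(s')$ is chosen as in Step 2 or Step 5. At a leaf, the first term is absent and we take $\xi=1$.

Group the episodes into blocks $[2^j,2^{j+1})$, and let $X_j$ be the largest entry at the start of block $j$. Introduce a table $H$ that is reset to 1 at the start of each block and is updated, with the same rates, by $H(c)\leftarrow\gamma^NH([s',a'])$. Then $0\le H\le1$. The rates in block $j$ sum to $O(j)$, so linearity gives
$$X\le X_jH+O(j2^{-j\beta'})\quad\text{throughout block }j.\tag{12}$$

We claim that the value of $H$ at the end of block $j$ tends to zero. Let $w$ be the target of an update of $H$ minus its conditional mean. By (F1), the tails $W(c)$ of $\sum\alpha w$ exist and tend to zero. Put $\hat H=H+W$ and $\rho=1-1/\|\xi\|_\infty$. By (6) and (10), $\hat H(c)$ is updated toward a target of magnitude at most $\rho\,\xi(c)\|\hat H\|_\xi+o(1)$.

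Fix $\eta>0$, and let $\lambda=(\|\hat H\|_\xi-\eta)^+$. In late blocks, each target has magnitude at most $\xi(c)(\eta+\rho\lambda)$. Thus $\lambda$ starts the block at no more than 2 and never increases within it. Over any stretch in which every cell receives total rate at least 1, it is multiplied by at most $\rho+(1-\rho)/e<1$. By (11), the number of disjoint such stretches in a block tends to infinity. Since $\eta$ is arbitrary, the claim follows.

Now (12) gives $X_{j+1}\le o(1)X_j+O(j2^{-j\beta'})$, and hence $X=O(t^{-\beta'}\log t)$. Since $\beta'<\beta_1$ is arbitrary, the induction is complete. Theorem 2(a) transfers the rate to the values. **Q.E.D.**

### 6.2 Limits for All Algorithms

Return to the example of Section 3, but let the distribution of $Z$ vary. An algorithm that executes this hierarchy sees one draw of $Z$ per episode, and the rest of the environment is deterministic.

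**Theorem 4.** *The following hold for all algorithms on this hierarchy, including randomized and model-based ones.*

*(a) No algorithm converges almost surely to a deterministic recursively optimal policy for every distribution with $E|Z|<\infty$.*

*(b) If $1<p\le2$ and $\beta>1-1/p$, no algorithm estimates $V^*(\mathrm{Right},u)=EZ$ with almost sure error $O(t^{-\beta})$ for every distribution with $E|Z|^p<\infty$.*

**Proof:** Suppose such an algorithm exists. We build finitely supported distributions $\nu_k$ with means $\mu_k$, starting from the point mass $\nu_0=\delta_1$. Given $\nu_k$, we will choose an integer $n_k>n_{k-1}$ (with $n_0\ge1$) and a new mean $\mu_{k+1}$. We then put
$$\eta_k=\frac{2^{-k}}{20n_k},\qquad z_k=\mu_k+\frac{\mu_{k+1}-\mu_k}{\eta_k},\qquad\nu_{k+1}=(1-\eta_k)\nu_k+\eta_k\delta_{z_k}.$$
The $\nu_k$ converge in total variation to a distribution $\nu$, whose distance from $\nu_k$ is at most $1/(10n_k)$. Any event determined by the first $n_k$ episodes therefore has probabilities under $\nu$ and $\nu_k$ that differ by at most $0.1$.

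For (a), take $\mu_k=(-1/2)^k$. Under $\nu_k$, the unique optimal action of Choose is Right for even $k$ and Left for odd $k$. Choose $n_k$ so that the algorithm reports this action after $n_k$ episodes with probability at least $0.9$. Since $\sum\eta_k|z_k|<\infty$, the distribution $\nu$ is integrable. Under $\nu$, each of these alternating actions is reported with probability at least $0.8$. This contradicts almost sure convergence.

For (b), take $\mu_{k+1}=\mu_k+\Delta_k$, where $\Delta_k=2^{-k}n_k^{-(1-1/p)}$. Choose $n_k$ so large that $\Delta_kn_k^\beta\ge k$ and that, under $\nu_k$, the estimate after $n_k$ episodes is within $\Delta_k/2$ of $\mu_k$ with probability at least $0.9$.

The means are bounded, and $z_k=\mu_k+20n_k^{1/p}$. Hence $\sum\eta_k|z_k|^p<\infty$. The $p$th moments of the $\nu_k$ and of $\nu$ are therefore uniformly bounded, and $\nu$ has mean $\lim_j\mu_j\ge\mu_k+\Delta_k$. Under $\nu$, for every $k$, the error after $n_k$ episodes is at least $kn_k^{-\beta}/2$ with probability at least $0.8$. This contradicts the assumed rate. **Q.E.D.**

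## 7 Discussion: Origins and Costs of the Method

Several ingredients come from earlier work.

- Deciding an exact equality with a slowly shrinking threshold goes back to Cover (1973). Federgruen and Schweitzer (1984) use shrinking tolerances in nested dynamic programming equations. Skalse, Hammond, Griffin, and Abate (2022) use a tolerance in lexicographic Q learning, and their main theorem requires it to lie below the unknown action gap.
- Propagating uncertainty by a Bellman recursion was proposed as an aid to exploration by Meuleau and Bourgine (1999) and by O'Donoghue, Osband, Munos, and Mnih (2018).
- Convergence of flat Q learning with improper policies is due to Tsitsiklis (1994) and Yu and Bertsekas (2013). The comparison with a clipped iteration in Lemma 1 follows an idea of Abounadi, Bertsekas, and Borkar (2002).
- Suspending a child's exploration while its parent learns resembles the subgoal testing of Levy, Konidaris, Platt, and Saenko (2019).
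- Theorem 4 adapts the perturbation argument of Bahadur and Savage (1956). The distinction between $p=1$ and $p>1$ in testing means appears in Dembo and Peres (1994). The minimax exponent $1-1/p$ for a single mean appears in Devroye, Lerasle, Lugosi, and Oliveira (2016).

The new step is the comparison along each sample path between the errors and the bound tables. The observable quantity $D$ absorbs the bias caused by children that are still exploring. The bounds then pass up the graph linearly, in the same way as the values. The square root is used only in the test (3) and is never passed to a parent, so no exponent is lost from one level to the next.

The method has costs. It doubles the number of tables. Its guarantees are asymptotic, with constants that depend on the problem and the run, so the learner cannot tell when its policy has become final. The rate is proved only for the schedule of Section 6.1. Finally, we cover all-states updating only at a child's own decision points, once per cell per call. From a state reached inside a grandchild, the rest of the call need not be distributed like a fresh call, and Lemma 3 would not apply.

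## 8 Concluding Remarks

This paper has shown that a fixed action order does not suffice to make MAXQ learning converge, and that a learned tolerance does. MAXQ-B reaches the ordered recursively optimal policy after finitely many steps with probability 1, using a schedule that the learner can enforce. The result covers any depth, the five standard state abstractions, improper policies, and heavy-tailed rewards. The moment condition cannot be weakened to a finite mean, and the limiting exponent $1-1/p$ cannot be improved.
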